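# Clustering and Coresets from Barely Informative Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rank-Measure (RM) model, a clustering algorithm combines cheap noisy comparisons of distances with expensive exact distance queries. Existing algorithms treat the error rate of a comparison as a fixed constant. We study independent, persistent errors of rate $1/2-\gamma$, where the advantage $\gamma$ may be arbitrarily small. For fixed $z$, we compute a constant-factor $(k,z)$-clustering of $n$ points using $\widetilde O(nk/\gamma^2)$ comparisons and
$$\widetilde O\big(\min\{\gamma^{-2},\ k^{4/3}\gamma^{-2/3},\ nk\}\big)$$
distance queries. The latter bound is optimal up to polylogarithmic factors whenever $k\ge3$ and both $\gamma$ and $k/n$ are below an absolute constant. In that range, $o(nk/\gamma^2)$ comparisons leave $\Omega(nk)$ distance queries necessary. For Euclidean inputs, the same queries yield an $\epsilon$-coreset of size $k\epsilon^{-z-2}\operatorname{polylog}(k/\epsilon)$ for any $\epsilon$. For fixed $\epsilon$, this coreset construction is also nearly query-optimal once $\gamma\sqrt k$ and $k/n$ are polylogarithmically small. We obtain analogous results for the number of points that must be measured, and for clustering from triplet comparisons.

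## 1 Introduction

Center-based clustering summarizes a dataset by a few representative points. In $(k,z)$-*clustering*, the input is a set $P$ of $n$ points in a metric space, and the goal is a set $A$ of at most $k$ centers that minimizes
$$\mathrm{cost}_z(A,P):=\sum_{p\in P}\mathrm{dist}(p,A)^z .$$
We denote the minimum by $\mathrm{OPT}$. Taking $z=1$ gives $k$-median, and $z=2$ gives $k$-means. An $\epsilon$-*coreset* is a weighted subset of $P$ whose cost is within a factor $1\pm\epsilon$ of $\mathrm{cost}_z(A,P)$ for every such $A$.

Distances are often produced by an expensive model, while a cheap model or an annotator can guess which of two pairs is closer. The *RM-model* [Galhotra et al., 2024] captures this situation. A *quadruplet oracle* compares two distances and errs independently with probability at most $\varphi$. Its answers are persistent, so repeating a query does not help. A *distance oracle* is exact, and the number of calls to it is the main cost.

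For a small constant $\varphi$, polylogarithmically many distance queries give an $O(1)$-approximation [Raychaudhury et al., 2025]. Carmel and Krauthgamer [2026] construct Euclidean $\epsilon$-coresets for fixed $\varphi<1/4$, using about $k^2\epsilon^{-2}\min(\epsilon^{-2},d)\log^2n$ distance queries. The cheap encoders in their experiments have error rates $0.255$ and $0.416$, and still prove useful. This leads to a basic question about the model: *as comparisons approach coin flips, how many exact distances are needed to compensate?*

Write $\varphi=1/2-\gamma$. The approach of Carmel and Krauthgamer is to sort distances approximately and measure the ambiguous ones. Two items that are $r$ ranks apart are distinguished by only $O(r)$ comparisons, so this approach suggests about $\gamma^{-2}$ distance queries. We show that for fixed $k\geq3$ the answer is about $\gamma^{-2/3}$, until this quantity reaches $n$.

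### 1.1 Our contribution

A point is *measured* if it takes part in a distance query. When distances come from an expensive embedding, the measured points are those that must be embedded. Define
$$D^*:=\min\{\gamma^{-2},\ k^{4/3}\gamma^{-2/3},\ nk\},\qquad M^*:=\min\{\gamma^{-2},\ (k/\gamma)^{2/3},\ n\}.$$

Our algorithm needs less than the RM-model provides. It uses a $(\gamma,\mu)$-*oracle*, whose answers are independent and persistent, but have advantage $\gamma$ only when the two distances differ by a factor greater than $\mu$. The RM-model is the case $\mu=1$. Throughout, $z,\mu\ge1$ are constants, and $\widetilde O$ hides factors polylogarithmic in $n$.

**Theorem 1.1** (Main result). *Let $P$ consist of $n>k$ distinct points in a metric space, accessible through a distance oracle and a $(\gamma,\mu)$-oracle with known $\mu$ and $\gamma\in(0,1/2]$. There is a polynomial-time algorithm that, with probability at least $1-1/n$, finds at most $k$ centers in $P$ and an assignment of $P$ to them of cost $O(\mathrm{OPT})$. It makes $\widetilde O(nk/\gamma^2)$ comparisons. With one setting of its parameter it makes $\widetilde O(D^*)$ distance queries, and with another it measures $\widetilde O(M^*)$ points.*

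*If $P\subset\mathbb R^d$, then for any $\epsilon,\delta\in(0,1/2)$ it also outputs, with no further queries and with probability at least $1-\delta-1/n$, an $\epsilon$-coreset of size*
$$O\big(k\epsilon^{-z-2}(\log^4(k/\epsilon)+\log(1/\delta))\big).$$

**Theorem 1.2** (Lower bounds). *There is an absolute constant $\zeta>0$ such that the following holds for $\gamma\le\zeta$ and $3\le k\le\zeta n$. Consider randomized algorithms with success probability at least $2/3$ on Euclidean inputs of dimension $O(k)$, when each comparison errs with probability exactly $1/2-\gamma$.*

*(a) An algorithm that selects $k$ input points as centers and achieves any finite approximation ratio makes $\Omega(D^*)$ distance queries and measures $\Omega(M^*)$ points.*

*(b) An algorithm that outputs a $\frac12$-coreset of size at most $s$, where $k\le s\le\zeta M^*$, makes $\Omega((k/s)^2D^*)$ distance queries and measures $\Omega(M^*)$ points.*

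*(c) An algorithm for either task (allowing any $s\le\zeta n$) that makes at most $\zeta nk/\gamma^2$ comparisons makes $\Omega(nk)$ distance queries and measures $\Omega(n)$ points.*

All counts are worst-case. Parts (a) and (b) allow unlimited comparisons and computation.

Since $\widetilde O(nk)$ distance queries suffice with no comparisons [Mettu and Plaxton, 2004], the two theorems determine the tradeoff for constant-factor clustering in the range of Theorem 1.2. Up to polylogarithmic factors, an algorithm needs either $nk$ distance queries, or $nk/\gamma^2$ comparisons together with $D^*$ distance queries, and each option is enough. For fixed $k\ge3$, advantage $n^{-1/2}$ requires $\widetilde\Theta(n^{1/3})$ distance queries, and comparisons stay useful down to advantage about $n^{-3/2}$.

For coresets, the query bounds of Theorem 1.1 do not depend on $\epsilon$ or $d$. For fixed $\epsilon$ and $\delta$, part (b) shows that they are nearly optimal whenever $\gamma\sqrt k$ and $k/n$ are at most $1/\operatorname{polylog}k$. We claim no lower bound of this kind when $s>\zeta M^*$.

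For constant $\delta$, the coreset size is nearly optimal even with full access when $k\ge\epsilon^{-z-2}$ [Huang et al., 2024]. For smaller $k$, the coreset has $\mathrm{poly}(1/\epsilon)$ points. Another $\mathrm{poly}(1/\epsilon)$ queries then reveal it up to isometry, and a classical construction compresses it to nearly optimal size [Huang et al., 2024, Hu et al., 2026].

Finally, the exponents change for *triplet* comparisons, in which the two pairs must share a point.

**Theorem 1.3** (Triplets). *If only triplet comparisons are allowed, then Theorem 1.1 and Theorem 1.2(a),(c) hold under their stated assumptions, with $D^*$ replaced by $\min\{k\gamma^{-2},k^{3/2}\gamma^{-1},nk\}$ and $M^*$ replaced by $\min\{k/\gamma,n\}$.*

### 1.2 Technical overview

We use the successive sampling scheme of Mettu and Plaxton [2004]. Each round samples $\widetilde O(k)$ representatives and removes a constant fraction of the points, all close to the sample. Removing even one distant point can make the cost unbounded, so all of these decisions must be right.

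The triangle inequality provides redundancy. Suppose we know a *bundle* of $t$ points near each representative. The distances from $p$ to a bundle are then $t$ approximate copies of one distance. Two such distances can be compared in $t^2$ ways, which raises the advantage to about $\gamma t$. Finding the bundles costs $\widetilde O(k^2t)$ distance queries. We keep the bundles too small for their votes to be reliable, and resolve the remaining uncertainty with $\widetilde O((\gamma t)^{-2})$ more queries. The choice $t\approx(\gamma k)^{-2/3}$ balances the two costs.

The difficulty is that bundle votes have no guaranteed advantage between distances of similar magnitude. They may even be strongly biased the wrong way, and outweigh the weak correct signal. Noisy sorting guarantees therefore do not apply. Our replacement, SEPARATE, measures random pivots and runs a sequential test on every other item. Its correctness uses only the comparisons that have an advantage. Its progress uses only *antisymmetry*: the outcomes among any set of items sum to zero, however misleading they are.

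The process gives upper bounds $u_p$ on the distance from each point to its center, with $\sum_p u_p^z=O(\mathrm{OPT})$. We show that these bounds are enough to sample a small coreset.

For the lower bound, we hide one outlier among $N$ points in about $k$ random clusters. Finding it takes $\Omega(Nk)$ work, where a distance query counts as $1$ and a comparison as $\gamma^2$. Only $N^4$ comparisons exist among these points. For $N\approx(k/\gamma^2)^{1/3}$ they do not suffice, which forces $Nk\approx k^{4/3}\gamma^{-2/3}$ distance queries.

### 1.3 Related work

Addanki et al. [2021] introduced clustering with quadruplet oracles, under either probabilistic noise or adversarial noise on similar distances. Galhotra et al. [2024] and Raychaudhury et al. [2025, 2026] developed constant-factor algorithms for $k$-median and $k$-means. In particular, polylogarithmic distance complexity for an $O(1)$-approximation at small constant $\varphi$ is due to Raychaudhury et al. [2025]. To our knowledge, the optimal dependence on $\gamma$ was not known.

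Voting against a group of nearby points is a known idea. It appears in those works, in clustering with faulty same-cluster queries [Mazumdar and Saha, 2017], and in the weak-strong distance model [Bateni et al., 2024, Pradhan et al., 2026]. There the group is large enough for a reliable vote. Mazumdar and Saha also prove an $\Omega(nk/\gamma^2)$ lower bound in their model, which is analogous to Theorem 1.2(c).

Sorting with persistent errors was studied by Braverman and Mossel [2008] and Geissmann et al. [2025]. Xu et al. [2017] and Hopkins et al. [2020] combine labels with noisy comparisons in active learning. The counters in SEPARATE are cumulative-sum tests in the sense of Page [1954].

The size bound $k\epsilon^{-z-2}\operatorname{polylog}(k/\epsilon)$ with full access is due to Cohen-Addad et al. [2022]. Our last step uses sensitivity sampling [Feldman and Langberg, 2011]. Its analysis draws on terminal embeddings and chaining, as in [Huang and Vishnoi, 2020, Cohen-Addad et al., 2022, Bansal et al., 2024]. We include a proof because only upper bounds on the distances are available to us.

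## 2 Preliminaries

The ambient space is $\mathbb R^d$ or a finite metric space, and $A^*$ is an optimal center set. An *edge* $e$ is an unordered pair of distinct input points, and $|e|$ is its length. We write $E(U,V)$ for the set of edges between $U$ and $V$. An edge is *measured* once its length has been queried, and it is never queried again. Set $\lambda:=\mu^2$, and let $C$ denote a sufficiently large constant. *With high probability* means with probability $1-O(n^{-2})$. We assume that $n$ is large, since otherwise all edges can be measured.

A $(\gamma,\mu)$-*oracle* consists of signs $Q(e,f)=-Q(f,e)\in\{\pm1\}$, drawn once and independently for the unordered pairs of distinct edges, such that
$$|e|>\mu|f|\quad\Longrightarrow\quad \Pr[Q(e,f)=1]\ge\tfrac12+\gamma .$$
The probabilities are otherwise arbitrary, and may differ between pairs.

**Lemma 2.1** (Majority). *Let $m$ be odd and $\gamma\sqrt m\le1/2$. If $m$ independent signs each equal $1$ with probability at least $1/2+\gamma$, then their majority has expectation at least $\gamma\sqrt m/2$.*

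We use two published results, in addition to standard probabilistic inequalities [Boucheron et al., 2013].

**Theorem 2.2** (e.g., Gupta and Tangwongsan, 2008). *For fixed $z$, there are a constant $\beta\ge1$ and a polynomial-time algorithm that, given a multiset of points with all their pairwise distances, selects at most $k$ of them with cost at most $\beta$ times that of the best such selection.*

**Theorem 2.3** (Narayanan and Nelson, 2019). *For $p_1,\dots,p_m\in\mathbb R^d$ and $\theta\in(0,1)$, there is a map $\psi:\mathbb R^d\to\mathbb R^{d'}$ with $d'=O(\theta^{-2}\log m)$ such that $\|p_j-c\|\le\|\psi(p_j)-\psi(c)\|\le(1+\theta)\|p_j-c\|$ for all $j$ and all $c\in\mathbb R^d$.*

## 3 Algorithm description

The algorithm has one parameter, an odd bundle size $t$. We require $t=1$ or $\gamma t\le1/2$. It uses three subroutines, which are given in Section 4.1.

- SEPARATE classifies items as low or high from weak comparisons and a few exact probes.
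- THRESHOLD$(F,\tau)$ returns a subset of the edge set $F$ that includes all edges of length at most $\tau$ and none longer than $\lambda\tau$.
- BOTTLENECK approximates the least $\tau$ for which the edges of length at most $\tau$ have a given monotone property.

We maintain active points $U$, initially $P$, and representatives $R$, initially empty. When a point $p$ is *retired* from $U$, it receives a representative $\mathcal M(p)\in R$ and a radius $r_p$. A point added to $R$ is retired at once, with $\mathcal M(p)=p$ and $r_p=0$. Let $\ell:=\lceil Ck\log n\rceil$. Steps 1–3 form a round, and rounds are repeated while $|U|>4\ell$.

**Step 1: Sample representatives and choose a radius.** Choose a uniformly random $\ell$-subset $Z\subset U$, let $V:=U\setminus Z$, and add $Z$ to $R$. Draw a list $T$ of $2\lceil C\log n\rceil+1$ independent uniform points of $V$. Run BOTTLENECK on $E(Z,T)$, for the property of touching more than half of the entries of $T$. Call the result $\rho$.

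**Step 2: Build bundles.** Skip this step if $t=1$. For $y\in Z$, the *cell* of $y$ consists of the points of $V$ within distance $\rho$ of $y$ whose nearest point in $Z$ is $y$, with ties broken by index. Choose a uniformly random subset $V'\subseteq V$ of size $\min\{|V|,\lceil C\ell t\log n\rceil\}$ and measure $E(Z,V')$.

If $V'=V$, retire all points of each cell to its representative with radius $\rho$, and end the round. Otherwise, for each $y$ whose cell contains at least $t$ points of $V'$, let the bundle $B_y$ consist of $t$ of them.

**Step 3: Retire close points.** If $t=1$, run THRESHOLD$(E(Z,V),\rho)$. Retire each $p\in V$ that has a returned edge to the other endpoint of such an edge.

If $t\ge3$, run SEPARATE on the items $(p,y)$, where $y$ has a bundle and $p\in V$ belongs to no bundle. An item is low if $\mathrm{dist}(p,y)\le(2\mu+1)\rho$, and probing it means measuring $\{p,y\}$. Items $(p,y)$ and $(p',y')$ are compared by
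$$\operatorname{majority}\big\{Q(\{p,b\},\{p',b'\}) : b\in B_y,\ b'\in B_{y'}\big\}.\tag{1}$$
Retire each $p$ that has an item $(p,y)$ labeled low to one such $y$. Also retire each bundle $B_y$ to $y$.

In both cases, the points retired in this step receive radius $5\lambda\rho$.

**Step 4: Reduce to $k$ centers.** After the last round, add the remaining active points to $R$. Give each $x\in R$ weight $|\mathcal M^{-1}(x)|$. Run BOTTLENECK on $F:=E(R,R)$, for the property of forming at most $k$ connected components on $R$. Call the result $\rho_0$.

Run THRESHOLD$(F,\tau_i)$ for $\tau_i:=2^i\rho_0/n$ and $0\le i\le\lceil3\log_2n\rceil$. Let $\omega(e)$ be the least $\lambda\tau_i$ among the calls that return $e$. If no call returns $e$, let $\omega(e):=\Lambda:=9\beta\lambda n^2\rho_0$. Apply Theorem 2.2 to the weighted set $R$ under the shortest-path metric $\hat d$ of $\omega$. Assign $p$ to the chosen center $c(p)$ that is $\hat d$-nearest to $\mathcal M(p)$, and set
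$$u_p:=r_p+\hat d(\mathcal M(p),c(p))+\rho_0/n .$$

**Step 5: Sample the coreset.** Let $P_1,\dots,P_{k'}$ be the nonempty clusters, and let $W:=\sum_pu_p^z$. Draw $m$ independent points, choosing $p\in P_i$ with probability
$$q_p:=\frac{u_p^z}{2W}+\frac1{2k'|P_i|}.$$
Each draw of $p$ has weight $1/(mq_p)$.

## 4 Analysis

The proofs of the lemmas appear in Appendix A.

### 4.1 Subroutines

A *separation instance* with advantage $\Gamma\in(0,1]$ has a set $X$ of at most $n^2$ items. Each item is *low* or *high*, and a probe reveals which. An unknown subset of the items is *clear*. There are signs $\sigma_{ij}=-\sigma_{ji}\in\{\pm1\}$, independent over unordered pairs, such that
$$\mathbb E\,\sigma_{ij}\ge\Gamma\quad\text{whenever $i$ is high, $j$ is low, and at least one of them is clear.}\tag{2}$$

> **Algorithm 1** SEPARATE$(X,\Gamma)$
>
> 1. Set $h\gets20\ln n/\Gamma$ and $Y\gets X$. Set $\mathrm{lo}(i)\gets h$ and $\mathrm{hi}(i)\gets h$ for all $i$.
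> 2. While $Y\ne\emptyset$:
>    - Choose a uniformly random pivot $j\in Y$. Probe it, label it accordingly, and remove it from $Y$.
>    - If $j$ is low, set $\mathrm{lo}(i)\gets\min\{h,\ \mathrm{lo}(i)+\sigma_{ij}-\Gamma/2\}$ for all $i\in Y$. Label low and remove every $i$ with $\mathrm{lo}(i)\le0$.
>    - If $j$ is high, set $\mathrm{hi}(i)\gets\min\{h,\ \mathrm{hi}(i)+\sigma_{ji}-\Gamma/2\}$ for all $i\in Y$. Label high and remove every $i$ with $\mathrm{hi}(i)\le0$.

**Lemma 4.1** (Separation). *With high probability, Algorithm 1 labels every clear item correctly and makes $O(\Gamma^{-2}\log^2n)$ probes. It reads at most $|X|$ signs per probe, and each involves a probed item.*

THRESHOLD$(F,\tau)$ runs SEPARATE on the unmeasured edges of $F$, with $\sigma=Q$ and $\Gamma=2\gamma$. An edge is low if $|e|\le\mu\tau$, and clear if $|e|\le\tau$ or $|e|>\lambda\tau$. Condition (2) follows from the definition of the oracle. The output consists of the edges labeled low, together with the previously measured edges of $F$ of length at most $\mu\tau$.

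By Lemma 4.1, THRESHOLD meets its specification with high probability, using $\widetilde O(\gamma^{-2})$ distance queries within $F$ and $\widetilde O(|F|\gamma^{-2})$ comparisons.

**Lemma 4.2** (BOTTLENECK). *Let $\mathcal F$ be a family of subsets of $F$ that is closed under supersets and contains $F$ but not $\emptyset$. Let $\tau^*$ be the least $\tau$ with $\{e\in F:|e|\le\tau\}\in\mathcal F$. With high probability, $O(\log n)$ distance queries and THRESHOLD calls within $F$ suffice to find $\rho\in[\tau^*,2\lambda^3\tau^*]$.*

Because the noise is persistent, we must check that earlier calls do not bias later ones.

**Lemma 4.3** (Fresh comparisons). *Whenever the algorithm calls SEPARATE, none of the oracle answers defining the signs of that call has been read. Conditioned on the history, these answers are therefore independent and have their original distributions.*

### 4.2 Steps 1–3: Successive sampling

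For $0<x\le n$, let $a(x)$ be the $\lceil x\rceil$-th largest of the values $\mathrm{dist}(p,A^*)$, $p\in P$. Thus $a$ is nonincreasing and $\int_0^na(x)^z\,dx=\mathrm{OPT}$.

**Lemma 4.4.** *Consider a round that starts with $N$ active points. With high probability, $\rho\le4\lambda^3a(N/8)$, and at least $|V|/4$ points of $V$ are within distance $\rho$ of $Z$.*

**Lemma 4.5.** *For $t\ge3$, Step 3 defines a separation instance with $\Gamma=\gamma t/2$. For every admissible $t$, with high probability the round retires at least $|V|/8$ points of $V$, and each satisfies $\mathrm{dist}(p,\mathcal M(p))\le r_p$.*

**Lemma 4.6.** *If these conclusions hold in every round, then there are $O(\log n)$ rounds, $|R|=O(k\log^2n)$, and $\sum_pr_p^z=O(\mathrm{OPT})$.*

### 4.3 Steps 4–5: Centers and coreset

**Lemma 4.7.** *If all rounds and subroutine calls succeed, then $u_p\ge\mathrm{dist}(p,c(p))$ and $u_p>0$ for every $p$, and $W=O(\mathrm{OPT})$.*

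**Lemma 4.8** (Sampling from upper bounds). *Suppose $P\subset\mathbb R^d$ and the conclusion of Lemma 4.7 holds. If $m\ge Ck\epsilon^{-z-2}(\log^4(k/\epsilon)+\log(1/\delta))$, then Step 5 outputs an $\epsilon$-coreset with probability at least $1-\delta$.*

### 4.4 Algorithm correctness

*Proof of Theorem 1.1.* There are polylogarithmically many rounds and subroutine calls, so all of them succeed with probability at least $1-1/n$. Lemmas 4.7 and 4.8 then give the claimed outputs. Every step takes polynomial time.

Table 1 lists the query counts. They can be enforced in the worst case by aborting. In Step 3 with $t\ge3$, there are $\widetilde O(nk)$ items and $\widetilde O((\gamma t)^{-2})$ pivots, and a sign costs $t^2$ comparisons.

**Table 1:** Query counts over all rounds, omitting polylogarithmic factors.

| Step | Comparisons | Distance queries, $t=1$ | Distance queries, $t\ge3$ | Measured points, $t\ge3$ |
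|---|---|---|---|---|
| 1 | $k/\gamma^2$ | $\gamma^{-2}$ | $k$ | $k$ |
| 2 | 0 | 0 | $k^2t$ | $kt$ |
| 3 | $nk/\gamma^2$ | $\gamma^{-2}$ | $(\gamma t)^{-2}$ | $(\gamma t)^{-2}$ |
| 4 | $k^2/\gamma^2$ | $\gamma^{-2}$ | $k^2$ | $k$ |
| 5 | 0 | 0 | 0 | 0 |

To minimize distance queries, put $x=\frac12(\gamma k)^{-2/3}$. If $x\ge3$, let $t$ be the largest odd integer not exceeding $x$. Then $\gamma t\le1/2$, and the count is $\widetilde O(k^{4/3}\gamma^{-2/3})$, where $k^{4/3}\gamma^{-2/3}\le\gamma^{-2}$. If $x<3$, let $t=1$. The count is then $\widetilde O(\gamma^{-2})$, where $\gamma^{-2}=O(k^{4/3}\gamma^{-2/3})$. Every measured edge touches $R$, so the count is also at most $n|R|=\widetilde O(nk)$.

To minimize measured points, apply the same rule with $x=\frac12(\gamma^2k)^{-1/3}$. This gives $\widetilde O(\min\{\gamma^{-2},(k/\gamma)^{2/3}\})$, and the count is trivially at most $n$. ∎

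## 5 Lower bounds

### 5.1 A hidden outlier

Let $k_0:=k-2$. Choose positive integers $g,\kappa,\nu$ with $g\kappa\le k_0$ and $N:=g\nu\le n/2$, and number the points $1,\dots,n$. The first $n-N$ points are *padding*. They are divided into $k-1-g\kappa$ nonempty groups, and all have color $1$. The last $N$ points form the *core*. They are divided into $g$ groups of size $\nu$, and have colors in $\{0,1,\dots,\kappa\}$.

A point $p$ of group $i$ and color $j$ is placed at
$$\mathbf e_i+\mathbf e_{i,j}+\eta2^p\mathbf e_0,$$
where the vectors $\mathbf e$ are orthonormal and $\eta\ll2^{-n}$. This uses $O(k)$ dimensions. The squared distance between $p$ and $p'$ is $\eta^2(2^p-2^{p'})^2$ plus

- $0$, if they have the same group and color;
- $2$, if they have the same group and different colors;
- $4$, if they have different groups.

All edge lengths are distinct. Edges inside padding groups are shorter than edges inside core groups, which are shorter than edges between groups. Hence the true answer to a comparison can depend on the colors only if each of its edges lies inside a core group. We call these comparisons *informative*.

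In the distribution $\mathcal I_0$, the core colors are independent and uniform in $\{1,\dots,\kappa\}$. For a core point $p$, the distribution $\mathcal I_p$ is the same except that $p$ has color $0$.

**Lemma 5.1.** *There is an absolute constant $\zeta_0\in(0,1)$ such that the following holds when comparisons err with probability exactly $1/2-\gamma$, with $\gamma\le1/4$. Suppose an algorithm always outputs at most $\zeta_0N$ core points and makes at most $\zeta_0N\kappa/\gamma^2$ informative comparisons. Suppose also that, for each core point $p$, its output on $\mathcal I_p$ contains $p$ with probability at least $2/3$. Then in the worst case it makes more than $\zeta_0N\kappa$ distance queries, and it measures more than $\zeta_0N$ points.*

By persistence, we may assume that no query is repeated. There are at most $g^2\nu^4$ informative comparisons, so the hypothesis on comparisons holds automatically when
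$$\gamma^2g\nu^3\le\zeta_0\kappa.\tag{3}$$

### 5.2 Choice of parameters

*Proof of Theorem 1.2.* Under $\mathcal I_p$, the group-color pairs define at most $k$ nonempty classes, one of which is $\{p\}$. Each class has diameter at most $\eta2^n$, and distinct classes are at least $\sqrt2$ apart.

Given the approximation ratio, take $\eta$ small enough that every acceptable solution meets every class. Such a solution contains $p$ and at most $g\kappa+1\le2g\kappa$ core points. We may discard outputs with more core points, so the hypothesis on the output size holds if $\nu\ge2\kappa/\zeta_0$.

A $\frac12$-coreset must also contain $p$. Indeed, a very distant center shows that its total weight is at most $2n$. Now place a center in each class other than $\{p\}$. The true cost is at least $1$, while a weighted subset that omits $p$ has cost at most $2n(\eta2^n)^z<1/2$.

*(a)* Let $\zeta_1:=\zeta_0^4/64$. For $g,\kappa$ with $g\kappa\le k_0$ and $g\kappa^2\gamma^2\le\zeta_1$, set
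$$\nu:=\Big\lfloor\min\Big\{\frac n{2g},\ \Big(\frac{\zeta_0\kappa}{g\gamma^2}\Big)^{1/3}\Big\}\Big\rfloor .$$
For small $\zeta$, both terms are at least $4\kappa/\zeta_0$. Since (3) also holds, Lemma 5.1 applies.

First take $g=1$ and $\kappa=\min\{k_0,\lfloor\sqrt{\zeta_1}/\gamma\rfloor\}$. If $\kappa=k_0$, then $N\kappa=\Omega(\min\{nk,k^{4/3}\gamma^{-2/3}\})$. Otherwise $N\kappa\ge\kappa^2=\Omega(\gamma^{-2})$. This proves the bound on distance queries. Next take $\kappa=1$ and $g=\min\{k_0,\lfloor\zeta_1/\gamma^2\rfloor\}$. Then $N=\Omega(\min\{n,(g/\gamma)^{2/3}\})=\Omega(M^*)$.

*(b)* Define
$$x_0:=\min\Big\{\frac n2,\Big(\frac{\zeta_0k_0}{4\gamma^2}\Big)^{1/3}\Big\},\qquad x_1:=\min\Big\{\frac n2,\Big(\frac{\zeta_0k_0^2}{4\gamma^2}\Big)^{1/3}\Big\}.$$
We have $x_1=\Omega(M^*)$, so $x_1\ge2s/\zeta_0$ for small $\zeta$. For $x\in[2s/\zeta_0,x_1]$, set
$$\kappa:=\min\Big\{k_0,\Big\lfloor\frac{\zeta_0k_0^2}{4\gamma^2x^3}\Big\rfloor\Big\},\qquad g:=\lfloor k_0/\kappa\rfloor,\qquad\nu:=\lfloor x/g\rfloor .$$
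These are positive integers, $x/2\le N\le x$, and $s\le\zeta_0N$. Also,
$$\gamma^2g\nu^3\le\gamma^2x^3/g^2\le4\gamma^2x^3\kappa^2/k_0^2\le\zeta_0\kappa .$$
Lemma 5.1 gives $\Omega(x)$ measured points and $\Omega(\min\{xk,\ k^2/(\gamma x)^2\})$ distance queries.

For measured points, take $x=x_1$. For distance queries, take $x=\max\{x_0,2s/\zeta_0\}$. Then $xk=\Omega(D^*)$. The term $k^2/(\gamma x)^2$ is $\Omega(k^{4/3}\gamma^{-2/3})$ if $x=x_0$, and $\Omega((k/s)^2\gamma^{-2})$ otherwise.

*(c)* Apply Lemma 5.1 with $g=1$, $\kappa=k_0$ and $\nu=\lfloor n/2\rfloor$. ∎

## 6 Triplet comparisons

*Proof of Theorem 1.3.* We make two changes to the algorithm.

Every edge passed to THRESHOLD has an endpoint in $R$. Partition the edges into $\widetilde O(k)$ stars according to such an endpoint, and treat each star separately. A call now makes $\widetilde O(k/\gamma^2)$ distance queries, which gives the total for $t=1$.

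For $t\ge3$, run SEPARATE in Step 3 once for each $y$ that has a bundle. Compare $(p,y)$ with $(p',y)$ by the majority of $Q(\{p,b\},\{p',b\})$ over $b\in B_y$. The requirement on $t$ becomes $\gamma\sqrt t\le1/2$. The proofs of Lemmas 4.3 and 4.5 apply with $\Gamma=\gamma\sqrt t/2$. The algorithm makes $\widetilde O(k^2t+k/(\gamma^2t))$ distance queries, measures $\widetilde O(kt+k/(\gamma^2t))$ points, and still makes $\widetilde O(nk/\gamma^2)$ comparisons.

Choose $t$ as in Section 4.4, using $x=1/(2\gamma\sqrt k)$ for distance queries and $x=1/(2\gamma)$ for measured points. This proves the upper bounds.

For the lower bounds, there are at most $g\nu^3$ informative triplets, so (3) is replaced by $\gamma^2\nu^2\le\zeta_0\kappa$. For $\kappa\le\min\{k_0,\zeta_0^3/(16\gamma^2)\}$, set
$$g:=\lfloor k_0/\kappa\rfloor,\qquad\nu:=\big\lfloor\min\{n/(2g),\ \sqrt{\zeta_0\kappa}/\gamma\}\big\rfloor\ge2\kappa/\zeta_0 .$$
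Take the largest allowed $\kappa$. If it is $k_0$, then $N\kappa=\Omega(\min\{nk,k^{3/2}/\gamma\})$. Otherwise $N\kappa\ge g\kappa^2=\Omega(k/\gamma^2)$. Taking $\kappa=1$ instead gives $N=\Omega(\min\{n,k/\gamma\})$. Lemma 5.1 now proves (a). Part (c) carries over because every triplet comparison is a quadruplet comparison. ∎

## A Deferred Proofs

### A.1 Proof from Section 2

*Proof of Lemma 2.1.* By monotonicity, assume that all probabilities equal $1/2+\gamma$. Write $m=2j+1$ and $G(x):=\Pr[\mathrm{Bin}(m,1/2+x)>m/2]$. Then $G(0)=1/2$, and for $0\le x\le\gamma$,
$$G'(x)=m\binom{2j}j4^{-j}(1-4x^2)^j\ge\frac m{\sqrt{2m}}(1-2m\gamma^2)\ge\frac{\sqrt m}4 .$$
The expectation of the majority is $2G(\gamma)-1\ge\gamma\sqrt m/2$. ∎

### A.2 Proofs from Section 4.1

*Proof of Lemma 4.1.* **Correctness.** Let $i$ be a clear high item. A sign between two items that are both in $Y$ has not been read. So when a low pivot $j$ is chosen while $i\in Y$, the sign $\sigma_{ij}$ has conditional expectation at least $\Gamma$. Hoeffding's lemma gives
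$$\mathbb E\big[e^{-\Gamma(\sigma_{ij}-\Gamma/2)}\mid\text{history},\,j\big]\le e^{-\Gamma^2+\Gamma^2/2+\Gamma^2/2}=1 .$$
Starting at any fixed iteration, the running product of these factors is thus a nonnegative supermartingale. It reaches $e^{\Gamma h}=n^{20}$ with probability at most $n^{-20}$.

If $i$ is labeled low, then the increments $\sigma_{ij}-\Gamma/2$ since the last time $\mathrm{lo}(i)$ equaled $h$ sum to at most $-h$. The corresponding product has therefore reached $n^{20}$. Clear low items are symmetric. A union bound over the items and starting iterations gives failure probability at most $n^{-16}$.

**Number of probes.** Fix all the signs arbitrarily, and put $\sigma_{ii}:=0$. Let $Y^-$ and $Y^+$ be the truly low and truly high items in $Y$. Define
$$\Phi:=\sum_{i\in Y^-}(\mathrm{lo}(i)+2)+\sum_{i\in Y^+}(\mathrm{hi}(i)+2),$$
so that $2|Y|\le\Phi\le(h+2)|Y|$.

Suppose the pivot $j$ is low. The term of each $i\in Y^-$ increases by at most $\sigma_{ij}-\Gamma/2$. This also holds if $i$ is removed, including $i=j$, because its term then drops by more than $2$. No term of $Y^+$ increases. By antisymmetry,
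$$\sum_{j\in Y^-}\sum_{i\in Y^-}(\sigma_{ij}-\Gamma/2)=-\Gamma|Y^-|^2/2 .$$
High pivots are symmetric, so the expected change in $\Phi$ is at most
$$-\frac{\Gamma(|Y^-|^2+|Y^+|^2)}{2|Y|}\le-\frac{\Gamma|Y|}4\le-\frac{\Gamma\,\Phi}{4(h+2)} .$$
After $r$ iterations, $\mathbb E\Phi\le(h+2)n^2e^{-\Gamma r/(4(h+2))}$. If $\Gamma\ge1/n$, this is at most $n^{-16}$ for some $r=O(\Gamma^{-2}\log^2n)$, and Markov's inequality shows that $Y$ is then empty with high probability. If $\Gamma<1/n$, there are at most $|X|\le\Gamma^{-2}$ probes in any case. ∎

*Proof of Lemma 4.2.* Start with $K=F$ and $\rho=\infty$. While $K\neq\emptyset$, measure a uniformly random edge of $K$, let $v$ be its length, and do the following.

1. If THRESHOLD$(F,\lambda v)\in\mathcal F$, set $\rho\gets\min\{\rho,\lambda^2v\}$ and replace $K$ by THRESHOLD$(K,v/(2\lambda))$.
2. Otherwise, remove THRESHOLD$(K,v)$ from $K$.

Assume that the calls succeed. The surviving edges are all strictly shorter than $v$ in case 1, and all strictly longer in case 2. So each iteration shrinks $K$ by at least a quarter with probability at least $1/2$, and with high probability there are $O(\log n)$ iterations.

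In case 1, a member of $\mathcal F$ has all lengths at most $\lambda^2v$. Hence $\rho\ge\tau^*$ throughout. Now consider the iteration that removes a fixed edge of length $\tau^*$ from $K$. It cannot be in case 2, where $\tau^*>\lambda v$ and only edges of length at most $\lambda v$ are removed. So it is in case 1, and $\tau^*>v/(2\lambda)$. This gives $\rho\le\lambda^2v\le2\lambda^3\tau^*$. ∎

*Proof of Lemma 4.3.* Every edge compared in THRESHOLD has an endpoint that is already in $R$. Every edge compared in (1) has an endpoint in a bundle. Bundle points are retired in their round, never join $R$, and occur in no later call.

The edges of a call that uses (1) have both endpoints in the current $V$, which contains no representative and no earlier bundle point. These edges have therefore never been compared.

For a call from THRESHOLD, earlier uses of (1) involved none of its edges. Each earlier comparison made by THRESHOLD involved a measured edge, and measured edges are not items of the present call. ∎

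### A.3 Proofs from Section 4.2

*Proof of Lemma 4.4.* Let $r:=a(N/8)$. Fewer than $N/8$ points are farther than $r$ from $A^*$. Partition the other active points by their nearest center in $A^*$. Each part has diameter at most $2r$.

The parts with fewer than $N/(8k)$ points contain at most $N/8$ points in total. Each larger part is missed by $Z$ with probability at most $e^{-\ell/(8k)}$. So with high probability, at most $N/4\le|V|/3$ points of $V$ are farther than $2r$ from $Z$.

The value $\tau^*$ approximated in Step 1 is the median of $\mathrm{dist}(p,Z)$ over the list $T$. By a Chernoff bound, $\tau^*\le2r$ with high probability. Similarly, let $x$ be the least radius such that at least a quarter of $V$ lies within $x$ of $Z$. Less than a quarter of $V$ is at distance strictly below $x$, so $\tau^*\ge x$ with high probability. Lemma 4.2 gives $x\le\rho\le4\lambda^3r$. ∎

*Proof of Lemma 4.5.* If $t=1$ or $V'=V$, the claim follows from Lemma 4.4 and the specification of THRESHOLD. Assume otherwise, and declare an item $(p,y)$ clear if $\mathrm{dist}(p,y)\le\rho$ or $\mathrm{dist}(p,y)>5\lambda\rho$.

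Every edge from $p$ to $B_y$ has length within $\rho$ of $\mathrm{dist}(p,y)$. This gives two cases.

- The edges of a high item are longer than $2\mu\rho$, while those of a clear low item have length at most $2\rho$.
- The edges of a clear high item are longer than $(5\mu^2-1)\rho\ge\mu(2\mu+2)\rho$, while those of a low item have length at most $(2\mu+2)\rho$.

In both cases, all $t^2$ comparisons in (1) have advantage $\gamma$. Lemma 2.1 then gives (2) with $\Gamma=\gamma t/2$. Distinct items have disjoint edge sets, so their signs are independent. The signs are antisymmetric because $t^2$ is odd.

Call a cell *heavy* if it has at least $|V|/(8\ell)$ points. By Lemma 4.4, the heavy cells contain at least $|V|/4-|V|/8=|V|/8$ points. Each has at least $Ct\log n/8$ points of $V'$ in expectation, so with high probability each receives a bundle.

A point $p$ in the heavy cell of $y$ either lies in $B_y$ or gives a clear low item $(p,y)$. By Lemma 4.1, it is retired. Conversely, an item labeled low is not a clear high item, so its distance is at most $5\lambda\rho$. ∎

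*Proof of Lemma 4.6.* Let $N_j$ be the number of active points before round $j$. Lemma 4.5 gives $N_{j+1}\le7N_j/8$, which proves the first two claims. By Lemma 4.4, round $j$ assigns radii at most $20\lambda^4a(N_j/8)$. Since $a$ is nonincreasing,
$$\sum_j(N_j-N_{j+1})\,a(N_j/8)^z\le8\sum_j\int_{N_{j+1}/8}^{N_j/8}a(x)^z\,dx\le8\,\mathrm{OPT}.$$
Hence $\sum_p r_p^z\le 8(20\lambda^4)^z\,\mathrm{OPT}$. ∎

### A.4 Proofs from Section 4.3

*Proof of Lemma 4.7.* We have $|R|>k$, so the value $\tau^*$ approximated by $\rho_0$ is well defined and positive. The edges shorter than $\tau^*$ leave at least $k+1$ components. Some $k+1$ points are thus pairwise at least $\tau^*$ apart, and $\mathrm{OPT}\ge(\tau^*/2)^z$. Hence $\rho_0^z=O(\mathrm{OPT})$.

Let $\mathrm{OPT}_R$ be the optimal weighted cost of $R$ with centers in $R$. Moving each center of $A^*$ to its nearest representative serves $\mathcal M(p)$ at distance at most $2(r_p+\mathrm{dist}(p,A^*))$. So $\mathrm{OPT}_R=O(\mathrm{OPT})$ by Lemma 4.6. Choosing one center in each component at threshold $\tau^*$ also gives $\mathrm{OPT}_R\le n(n\tau^*)^z\le(n^2\rho_0)^z$.

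Weights are at least $1$, so every edge used by an optimal solution for $R$ has length at most $n^2\rho_0$. Such an edge has $\omega(e)\le2\lambda(|e|+\rho_0/n)$. The solution from Theorem 2.2 therefore has $\hat d$-cost at most
$$\beta(4\lambda)^z(\mathrm{OPT}_R+\rho_0^z).$$
This quantity is $O(\mathrm{OPT})$, which gives $W=O(\mathrm{OPT})$. It is also less than $\Lambda^z$. So the shortest path from each representative to its center uses only edges returned by THRESHOLD, and these satisfy $\omega(e)\ge|e|$. The triangle inequality gives $u_p\ge\mathrm{dist}(p,c(p))$. ∎

*Proof of Lemma 4.8.* We prove relative error $O(\epsilon)$, and the lemma follows by rescaling $\epsilon$. Write $W\le\alpha\,\mathrm{OPT}$ with $\alpha=O(1)$, and abbreviate $\mathrm{cost}(A):=\mathrm{cost}_z(A,P)$. Let $p_1,\dots,p_m$ be the sample. For a function $f$ on $P$, put
$$\Delta(f):=\Big|\frac1m\sum_j\frac{f(p_j)}{q_{p_j}}-\sum_{p\in P}f(p)\Big| .$$
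For a center set $A$, let $D_i$ be the distance to $A$ from the center of $P_i$. For $p\in P_i$, write $\mathrm{dist}(p,A)^z=f_A(p)+g_A(p)+\mathrm{err}_A(p)$, where
$$f_A(p):=\min\{\mathrm{dist}(p,A),u_p/\epsilon\}^z,\qquad g_A(p):=\big(D_i^z-(u_p/\epsilon)^z\big)_+ .$$
The remainder is zero unless $x:=\max\{\mathrm{dist}(p,A),D_i\}$ exceeds $u_p/\epsilon$. In that case $|\mathrm{dist}(p,A)-D_i|\le u_p\le\epsilon x$, so $x\le2D_i$ and $|\mathrm{err}_A(p)|\le z\epsilon x^z=O(\epsilon D_i^z)$.

**The terms $g_A$ and $\mathrm{err}_A$.** Order each $P_i$ by increasing $u_p$. For a prefix $J$ of $P_i$, we have $1/q_p\le2k|P_i|$ on $J$. Bernstein's inequality gives
$$\Pr\big[\Delta(\mathbf 1_J)>\epsilon|P_i|\big]\le2e^{-\Omega(\epsilon^2m/k)} .$$
Apply this to each full cluster, and to the prefixes whose lengths are multiples of $\max\{1,\lfloor\epsilon|P_i|\rfloor\}$. There are $O(k/\epsilon)$ such sets. By a union bound and monotonicity, with probability at least $1-\delta/2$ every prefix satisfies $\Delta(\mathbf 1_J)\le2\epsilon|P_i|$.

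On $P_i$, the function $g_A$ is a nonnegative combination of prefix indicators whose coefficients sum to at most $D_i^z$. Also, the total sample weight in $P_i$ is at most $2|P_i|$. So for all $A$,
$$\Delta(g_A)+\Delta(\mathrm{err}_A)=O(\epsilon)\sum_i|P_i|D_i^z=O(\epsilon)\,\mathrm{cost}(A),$$
where the last step uses $D_i\le u_p+\mathrm{dist}(p,A)$ and $W\le\alpha\,\mathrm{cost}(A)$.

**The term $f_A$.** Let $\Xi:=\sup_A\Delta(f_A)/\mathrm{cost}(A)$ and $B:=2\alpha\epsilon^{-z}$. Each variable $f_A(p_j)/(q_{p_j}\mathrm{cost}(A))$ lies in $[0,B]$ and has mean at most $1$, hence variance at most $B$. By Bousquet's inequality, with probability at least $1-\delta/2$,
$$\Xi\le2\,\mathbb E\,\Xi+O\Big(\sqrt{B\log(2/\delta)/m}+B\log(2/\delta)/m\Big)=2\,\mathbb E\,\Xi+O(\epsilon).$$
It remains to show that $\mathbb E\,\Xi=O(\epsilon)$.

Fix the sample, write $u_j:=u_{p_j}$, and let $b_j:=u_j^z/(q_{p_j}W)\le2$. For $x\in[0,1/\epsilon]^m$, define
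$$H(x):=1+\frac1m\sum_jb_jx_j^z,\qquad v_j(x):=\frac{b_jx_j^z}{H(x)} .$$
Let $x_j(A):=\min\{\mathrm{dist}(p_j,A)/u_j,1/\epsilon\}$. Then $f_A(p_j)/q_{p_j}=Wb_jx_j(A)^z$, and so $W\cdot H(x(A))\le(\alpha+1+\Xi)\,\mathrm{cost}(A)$. We claim that for every sample, with independent uniform signs $\xi_j$,
$$\mathbb E_\xi\sup_A\Big|\frac1m\sum_j\xi_jv_j(x(A))\Big|\le\frac\epsilon4 .\tag{4}$$
Given (4), symmetrization yields $\mathbb E\,\Xi\le\frac\epsilon2(\alpha+1+\mathbb E\,\Xi)$. Since $\Xi$ is bounded, $\mathbb E\,\Xi=O(\epsilon)$ follows.

**Proof of (4).** Use the norm $\|v\|_m^2:=\frac1m\sum_jv_j^2$. Suppose that $\theta$ is at most a small constant depending on $z$, and that $x,x'\in[0,1/\epsilon]^m$ satisfy
$$|x_j-x_j'|\le\theta(1+x_j)\quad\text{for all }j.\tag{5}$$
Then $|x_j^z-(x_j')^z|=O(\theta)(1+x_j^z)$ and $H(x')=(1\pm O(\theta))H(x)$. Therefore
$$|v_j(x)-v_j(x')|=O(\theta)\,\frac{b_j(1+x_j^z)}{H(x)} .$$
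The fractions on the right are at most $4\epsilon^{-z}$, and their average is at most $2$. It follows that $\|v(x)-v(x')\|_m=O(\theta\epsilon^{-z/2})$, and likewise $\|v(x)\|_m=O(\epsilon^{-z/2})$.

We now cover the vectors $x(A)$ in the sense of (5). Index the sample so that $u_1\le\dots\le u_m$, and take $\psi$ from Theorem 2.3. For a single center $c$, let
$$y_j:=\min\{\|\psi(p_j)-\psi(c)\|/u_j,\ 1/\epsilon\},$$
so that $x_j(\{c\})\le y_j\le(1+\theta)x_j(\{c\})$. Unless all coordinates equal $1/\epsilon$, let $j$ be the first index with $y_j<1/\epsilon$. Then $\psi(c)$ lies in the ball of radius $u_j/\epsilon$ around $\psi(p_j)$. This ball has a $\theta u_j$-net of size at most $(3/(\theta\epsilon))^{d'}$. Keep the coordinates before $j$ equal to $1/\epsilon$, and compute the others from the nearest net point. Each coordinate changes by at most $\theta$.

Thus one of at most $1+m(3/(\theta\epsilon))^{d'}$ vectors $x'$ satisfies $x_j-\theta\le x_j'\le(1+\theta)x_j+\theta$ for all $j$, where $x=x(\{c\})$. These inequalities are preserved by taking coordinatewise minima over the centers of $A$. For $\theta\ge1/m$, we obtain a cover of all the vectors $x(A)$ whose size has logarithm $O(k\theta^{-2}\log^2m)$.

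Dudley's entropy bound shows that the left side of (4) is at most
$$O(\epsilon^{-z/2})\Big(\frac1m+\int_{1/m}^1\sqrt{\frac{k\log^2m}{m\theta^2}}\,d\theta\Big)=O\Big(\epsilon^{-z/2}\sqrt{\frac km}\,\log^2m\Big).$$
This is at most $\epsilon/4$ for the stated $m$. ∎

### A.5 Proof from Section 5.1

*Proof of Lemma 5.1.* Let $\theta:=\sqrt{\zeta_0}$. Suppose first that the algorithm always makes at most $\zeta_0N\kappa$ distance queries. Give each core point a quota of $\theta\kappa/\gamma^2$ informative comparisons and a quota of $\theta\kappa$ distance queries. Let $\mathcal E_p$ be the event that $p$ is output, or that the queries involving $p$ exceed one of its quotas.

A comparison involves at most four points, and a distance query involves two. Hence
$$\sum_{p}\Pr_{\mathcal I_0}[\mathcal E_p]\le\zeta_0N+4\theta N+2\theta N\le7\theta N.\tag{6}$$
If instead the algorithm always measures at most $\zeta_0N$ points, set the distance quota to zero. Then (6) still holds. We derive a contradiction in both cases.

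Fix $p$, and stop the algorithm just before it exceeds a quota of $p$. The stopped run determines whether $\mathcal E_p$ occurs. Fix the internal randomness and the colors of all other points. Let $\Pr_j$ and $\mathbb E_j$ refer to the oracle noise when $p$ has color $j$.

For $j\ge1$, let $F_j$ be the set of edges from $p$ to the other points of color $j$ in its group. These sets are disjoint, and recoloring $p$ from $0$ to $j$ changes only the lengths in $F_j$. Let $\mathcal H_j$ be the event that the stopped run measures an edge of $F_j$. Let $Q_j$ be the number of its informative comparisons that include an edge of $F_j$. The quotas give
$$\sum_{j}\Pr\nolimits_0[\mathcal H_j]\le\theta\kappa,\qquad\sum_{j}Q_j\le2\theta\kappa/\gamma^2 .$$

To compare colors $0$ and $j$, also stop just before measuring an edge of $F_j$. The distance answers now agree. The only comparisons whose distributions can differ are counted by $Q_j$, and each contributes Kullback–Leibler divergence at most
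$$2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2 .$$
The event $\mathcal E_p\setminus\mathcal H_j$ is determined by this transcript. By the chain rule and Pinsker's inequality,
$$\Pr\nolimits_j[\mathcal E_p]\ge\Pr\nolimits_0[\mathcal E_p]-\Pr\nolimits_0[\mathcal H_j]-\sqrt{8\gamma^2\,\mathbb E_0Q_j}.$$
Average over $j\in\{1,\dots,\kappa\}$ using the concavity of the square root, and then over the fixed choices. We obtain
$$\Pr_{\mathcal I_0}[\mathcal E_p]\ge\Pr_{\mathcal I_p}[\mathcal E_p]-\theta-4\sqrt\theta\ge\tfrac23-\theta-4\sqrt\theta .$$
This holds for every core point $p$, which contradicts (6) when $\zeta_0$ is small enough. ∎
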